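# WORST-CASE COVERAGE OF NONPARAMETRIC FRONTIER BANDS

Claude

*Autonomous unpublished manuscript*

Horváth, Horváth, and Zhou (2008, *Econometric Theory* 24, 1607–1627) gave a confidence band for the conditional quantile frontier whose critical value $c$ is distribution free at a single input level. We ask how large $c$ must be if the band is to hold at all input levels at once, whatever the distribution. With $n$ firms, $p\ge2$ inputs, and $K\le c\le n^{1/4}/K$, we prove that the largest probability of failure is $\min(1,n^{\lfloor p/2\rfloor}c^{2(p\bmod 2)}e^{-2c^2})$, up to factors that, like $K$, depend only on $p$. At a fixed confidence level this gives $2c^2=\lfloor p/2\rfloor\log n+(p\bmod 2)\log\log n+O(1)$. For one input, continuous marginals, and a nondecreasing frontier of fixed order, we find the least coverage of one-sided bands exactly.

## 1. INTRODUCTION

In the approach to production frontiers of Cazals, Florens, and Simar (2002) and Aragon, Daouia, and Thomas-Agnan (2005), a firm is compared with the firms that use no more of any input. Let $(Y_i,\mathbf X_i)$, $1\le i\le n$, be independent copies of an output–input vector $(Y,\mathbf X)\in R^{1+p}$ with distribution function $F$. Inequalities between vectors are coordinatewise. Put
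$$F^*(\mathbf x)=P(\mathbf X\le\mathbf x),\qquad F_{\mathbf x}(y)=P(Y\le y\mid\mathbf X\le\mathbf x).$$
The frontier of order $t$ is $F_{\mathbf x}^{-1}(t)$, where $G^{-1}(t)=\inf\{y:G(y)\ge t\}$. This inverse is $-\infty$ for $t\le0$ and $\infty$ for $t>1$. We call $\{i:\mathbf X_i\le\mathbf x\}$ the peer group of $\mathbf x$. Its size is $N(\mathbf x)$, and the empirical distribution function of its outputs is $F_{n,\mathbf x}$.

Adapting a method of Csörgő and Révész (1984), Horváth, Horváth, and Zhou (2008) studied the band
$$F_{n,\mathbf x}^{-1}\big(t-cN(\mathbf x)^{-1/2}\big)\le F_{\mathbf x}^{-1}(t)\le F_{n,\mathbf x}^{-1}\big(t+cN(\mathbf x)^{-1/2}\big).\tag{1.1}$$
For one $\mathbf x$ and a continuous output, its limiting coverage does not depend on $F$. This property is lost when $\mathbf x$ varies. They therefore used the bootstrap, on sets where $F^*$ is bounded away from zero. We ask what it costs to keep the band distribution free: how large must $c$ be for (1.1) to hold for all $\mathbf x$, all $t$, and all $F$?

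For integers $1\le k\le n$, let $C_n(k)=\{\mathbf x:F^*(\mathbf x)>0,\ N(\mathbf x)\ge k\}$ and
$$D_n(k)=\sup_{\mathbf x\in C_n(k)}N(\mathbf x)^{1/2}\sup_y|F_{n,\mathbf x}(y)-F_{\mathbf x}(y)|,$$
with an empty supremum equal to zero. As shown in Section 5, (1.1) holds for all $\mathbf x\in C_n(k)$ and $0<t<1$ exactly when $D_n(k)\le c$. Throughout, $d=\lfloor p/2\rfloor$ and
$$\Lambda_n(k,c)=\Big(\frac{n}{k\vee c^4}\Big)^{d}c^{2p}e^{-2c^2}\qquad(p\ge2).$$
If $p=1$, the first factor is replaced by $\log(1+n/(k\vee c^4))$.

**THEOREM 1.1.** *There is a constant $K_1=K_1(p)$ such that for every $F$, $1\le k\le n$, and $c\ge1$,*
$$P(D_n(k)>c)\le K_1\Lambda_n(k,c).$$

No continuity is assumed, and $F^*$ may be arbitrarily small. For $p\ge2$ every factor in this bound is needed.

**THEOREM 1.2.** *Let $p\ge2$. There is a constant $K_2=K_2(p)$ with the following property. If $c\ge K_2$ and $k\vee c^4\le n/K_2$, then for some $F$, depending on $n$, $k$, and $c$,*
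$$P(D_n(k)>c)\ge\frac{\lambda}{K_2+\lambda},\qquad\lambda=\min(\Lambda_n(k,c),c).$$
*We can take $\mathbf X$ to have a smooth positive density and $Y$ to be uniform on $(0,1)$ and independent of $\mathbf X$.*

In this range, therefore, $\sup_FP(D_n(k)>c)$ has the exact order $\min(1,\Lambda_n(k,c))$. For the untrimmed statistic,
$$\sup_FP(D_n(1)>c)\asymp\begin{cases}\min\big(1,\ n^{p/2}e^{-2c^2}\big),&p\text{ even},\\ \min\big(1,\ n^{(p-1)/2}c^2e^{-2c^2}\big),&p\ge3\text{ odd}.\end{cases}$$

For a single $\mathbf x$, the inequality of Massart (1990) gives the bound $2e^{-2c^2}$. The closest earlier result we know that is uniform in both $\mathbf x$ and $F$ is the inequality of Balsubramani, Dasgupta, Freund, and Moran (2019) for empirical conditional measures. It covers all Vapnik–Chervonenkis classes and here yields $c^2$ of order $p\log n$, without a sharp constant. Kabluchko and Wang (2014) found the limit law of the largest standardized increment of a random walk, which corresponds to one particular input distribution and one output level (see Example 3.1).

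The exponent $d$ is familiar in discrete geometry, where it governs the number of empty orthants. Our contribution is to determine the whole tail up to constants. This requires an upper bound that loses no power of $c$ for any dependence between $Y$ and $\mathbf X$, and an input distribution that attains it.

Section 2 gives the consequences for confidence bands, and Section 3 describes the extremal inputs. The proofs are in Sections 4 and 5.

## 2. CONFIDENCE BANDS FOR $F_{\mathbf x}^{-1}(t)$

Let $c_n(k,\alpha)$ be the smallest $c$ such that, for every $F$, (1.1) holds for all $\mathbf x\in C_n(k)$ and $0<t<1$ with probability at least $1-\alpha$.

**THEOREM 2.1.** *Let $p\ge2$, $0<\alpha<1$, and $k=k(n)$ with $n/k\to\infty$. Put $u_n=n/(k\vee\log^2n)$. There is a constant $K_3=K_3(p)$ such that for all large $n$,*
$$\log\frac{1-\alpha}{\alpha}-K_3\le 2c_n^2(k,\alpha)-d\log u_n-p\log\log u_n\le\log\frac1\alpha+K_3.$$

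Taking $k\le\log^2n$, we get the following corollary.

**COROLLARY 2.1.** *If $p\ge2$, $0<\alpha<1$, and $1\le k\le\log^2n$, then*
$$2c_n^2(k,\alpha)=\lfloor p/2\rfloor\log n+(p\bmod2)\log\log n+O(1).$$

For $p=2,3,4,5$ the main terms are $\log n$, $\log n+\log\log n$, $2\log n$, and $2\log n+\log\log n$. A third input is thus almost free, whereas a fourth doubles the squared critical value.

A constant $c$ is wasteful for large peer groups. Using a scale-dependent penalty, as in Dümbgen and Spokoiny (2001), define $c(\mathbf x)>0$ by
$$2c^2(\mathbf x)=d\log\frac{3n}{N(\mathbf x)}+\gamma\log\log\frac{3n}{N(\mathbf x)}+a,\qquad\gamma\ge0,\ a\ge2.$$

**THEOREM 2.2.** *Let $p\ge2$, and consider (1.1) with $c=c(\mathbf x)$, for all $\mathbf x\in C_n(1)$ and $0<t<1$. If $\gamma>p+1$, the probability of failure is at most $K(p,\gamma)a^pe^{-a}$ for all $n$ and $F$. If $\gamma<p$ and $a$ is fixed, the supremum over $F$ of this probability tends to one.*

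On sets where $F^*$ is bounded away from zero, this band has width of order $n^{-1/2}$ on the probability scale, as does the bootstrap band of Horváth et al. (2008).

**Remark 2.1.** We have not computed the constants, so these results determine $2c^2$ only up to a bounded term. We do not treat $p\le\gamma\le p+1$ in Theorem 2.2, and we do not prove an analogue of Theorem 1.2 for $p=1$.

With one input and one order $t$, the setting of the bands uniform in $x$ simulated by Horváth et al. (2008), the worst case can be found exactly. Let $Y_{j,x}$ be the $j$th smallest output in the peer group of $x$, with $Y_{0,x}=-\infty$ and $Y_{N(x)+1,x}=\infty$. Let $l(m)$ and $r(m)$ be integer sequences with $l(0)=0$, $r(0)=1$, and increments in $\{0,1\}$. The band (1.1) corresponds to
$$l(m)=\lceil tm-cm^{1/2}\rceil\vee0,\qquad r(m)=\lceil tm+cm^{1/2}\rceil\wedge(m+1),\qquad m\ge1.$$
Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$.

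**THEOREM 2.3.** *Let $p=1$ and $0<t<1$. Assume that $X$ and $Y$ have continuous distribution functions and that $F_x^{-1}(t)$ is nondecreasing in $x$. Then, with $x$ ranging over $\{F^*>0\}$,*
$$P\big(Y_{l(N(x)),x}\le F_x^{-1}(t)\text{ for all }x\big)\ge P\big(U_{(l(m))}\le tU_{(m)},\ 1\le m\le n\big)=:1-\alpha_1,$$
$$P\big(F_x^{-1}(t)<Y_{r(N(x)),x}\text{ for all }x\big)\ge P\big(U_{(r(m))}\ge tU_{(m+1)},\ 1\le m\le n\big)=:1-\alpha_2.$$
*Equality holds in both if $Y$ is a continuous, strictly increasing function of $X$. Over the same class of distributions, the least coverage of the two-sided band lies between $1-\alpha_1-\alpha_2$ and $(1-\alpha_1)(1-\alpha_2)$.*

So the least favorable technology is the one in which every firm is efficient, and $\alpha_1$ and $\alpha_2$ can be simulated without the data. After a reflection, the extremal model is that of the percentile residual life function of Csörgő and Csörgő (1987). Dümbgen and Lüthi (2022) give finite-sample bands for monotone quantiles of $Y$ given $X=x$, a different target.

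## 3. EXAMPLES

In both examples $Y$ is uniform on $(0,1)$ and independent of $\mathbf X$, so $F_{\mathbf x}(y)=y$.

**Example 3.1.** Let $\mathbf X=(V,1-V)$ with $V$ uniform. The peer groups are the runs of consecutive firms in the order of the $V_i$. At $y=1/2$, Theorem 1.1 of Kabluchko and Wang (2014) shows that the maximum of $2N(\mathbf x)(F_{n,\mathbf x}(y)-y)^2$ is $\log n-\frac12\log\log n+O_P(1)$.

The obvious extension to higher dimensions puts $d$ such lines in separate pairs of coordinates. The maximization at $y=1/2$ then separates over the lines, and the negative term is incurred $d$ times. This motivates the next example, in which the lines are tied together.

**Example 3.2.** We use a standard encoding of boxes by points (see Pach and Tardos, 2013). Give a firm a box $\prod_{r=1}^d[s_r,t_r]$ and the inputs $(s_1,-t_1,\dots,s_d,-t_d)$. It is a peer of $(t_1',-s_1',\dots,t_d',-s_d')$ exactly when its box meets $\prod_r[s_r',t_r']$. For an integer $b\ge1$, the box of a firm is drawn as follows.

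- For each $\mathbf i\in\{1,\dots,b\}^d$, with probability $\pi_0$ it is the *cube* $\prod_r[i_r-1,i_r]$.
- For each $r\le d$ and $i\le b$, with probability $\pi_1$ its $r$th side is a single point, uniform on $(i-1,i)$, and its other sides are $[0,b]$. These firms, ordered by that point, form the *string* $(r,i)$.
- With the remaining probability it is a fixed box disjoint from $[0,b]^d$.

If $p$ is odd, the last input is an independent uniform variable for firms in cubes and zero for the others. The firms in a cube are then ordered by it.

A box in the interior of cube $\mathbf i$ meets no other cube, and it meets only the strings $(r,i_r)$, $1\le r\le d$. Hence, almost surely, the following set is the peer group of some $\mathbf x$ with $F^*(\mathbf x)>0$: the firms of cube $\mathbf i$, together with an arbitrary run from each of these $d$ strings. If $p$ is odd, the cube may be replaced by any nonempty initial segment of it.

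## 4. PROOFS OF THEOREMS 1.1 AND 1.2

The letter $K$ stands for positive constants that depend only on $p$ and may change from line to line. By right-continuity, suprema may be taken over rational points. Put
$$Q(\mathbf x)=\{\mathbf z:\mathbf z\le\mathbf x\},\qquad Q^\circ(\mathbf v)=\{\mathbf z:z_j<v_j\text{ for all }j\}.$$

We use three known results. Let $G_m$ be the empirical distribution function of $m$ independent observations from an arbitrary $G$, and let $v\ge0$. On the line, Corollary 2 of Reeve (2024), applied in both directions, gives
$$P\big(m^{1/2}\sup|G_m-G|>v\big)\le2\exp\big(-2v^2-4v^4/(9m)\big).\tag{4.1}$$
In $R^{p+1}$, Kiefer (1961) proved that
$$P\big(m^{1/2}\sup|G_m-G|>v\big)\le Ke^{-v^2}.\tag{4.2}$$

Next, let $\Pi\subset(0,1)^p$ be a finite set with no ties in any coordinate. Call $\mathbf v\in(0,1]^p$ a *corner* of $\Pi$ if, for each $j$, either $v_j=1$ or some $\mathbf z\in\Pi$ has $z_j=v_j$ and $z_i<v_i$ for all $i\ne j$. The corner is *empty* if $\Pi\cap Q^\circ(\mathbf v)=\emptyset$. Empty corners are the maximal empty orthants, and
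$$\Pi\text{ has at most }K(1+|\Pi|)^d\text{ empty corners}\tag{4.3}$$
(Boissonnat, Sharir, Tagansky, and Yvinec, 1998; Kaplan, Rubin, Sharir, and Verbin, 2008).

The first lemma is a form of the shallow cuttings of Matoušek (1992). Its proof follows the sampling method of Clarkson and Shor (1989) and Chazelle and Friedman (1990).

**LEMMA 4.1.** *Let $\mu$ be a distribution on $(0,1)^p$ with uniform marginals, and let $0<\delta,\eta\le1$. There are at most $K\delta^{-d}\eta^{-p}$ pairs of Borel sets $A\subseteq B$ with $\mu(B\setminus A)\le\eta\delta$ such that every $\mathbf x\in(0,1)^p$ with $\mu(Q(\mathbf x))\le\delta$ satisfies $A\subseteq Q(\mathbf x)\subseteq B$ for one of them.*

**Proof.** Let $\Pi$ be a Poisson process with intensity $\mu/\delta$, and put $s(\mathbf v)=\mu(Q^\circ(\mathbf v))/\delta$. Call a corner $\mathbf v$ *selected* if $\Pi\cap Q^\circ(\mathbf v)$ lies in some $Q(\mathbf x)$ of measure at most $\delta$.

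Given such an $\mathbf x\in(0,1)^p$, start slightly above it. Raise the coordinates in turn, each as far as possible up to $1$, without admitting a new point of $\Pi$ to the open orthant. This ends at a selected corner $\mathbf v$ with $Q(\mathbf x)\subseteq Q^\circ(\mathbf v)$.

Fix $\mathbf v$ with $s=s(\mathbf v)>2$. For each $j$, take the top slab of $Q^\circ(\mathbf v)$ in direction $j$ that has measure $s\delta/(2p)$. If all $p$ slabs meet $\Pi$, then any orthant containing $\Pi\cap Q^\circ(\mathbf v)$ has measure at least $s\delta/2>\delta$. So, for every $\mathbf v$, the selection condition has probability at most $Ke^{-s(\mathbf v)/(2p)}$.

A corner is determined by $j\le p$ points, which lie outside $Q^\circ(\mathbf v)$. By the multivariate Mecke formula (Last and Penrose, 2018, Thm. 4.4), the corners of a Poisson process with intensity $m\mu$ have mean measure $\sum_{j=0}^pm^j\nu_j$, where the $\nu_j$ do not depend on $m$. The same formula gives
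$$E\sum_{\mathbf v\text{ selected}}(1+s(\mathbf v))^p\le K\sum_{j=0}^p(4p\delta)^{-j}\int e^{-s(\mathbf v)/(4p)}\,\nu_j(d\mathbf v).$$
The sum on the right is the expected number of empty corners at intensity $\mu/(4p\delta)$. By (4.3) it is at most $K\delta^{-d}$. Fix a realization of $\Pi$ for which the sum over selected corners is at most $K\delta^{-d}$.

In each direction, cut each selected $Q^\circ(\mathbf v)$ into at most $1+ps(\mathbf v)/\eta$ slabs of measure at most $\eta\delta/p$. Round $\mathbf x$ down and up to the resulting grid, obtaining $\mathbf x^-$ and $\mathbf x^+$. Take $A=Q(\mathbf x^-)$ and $B=Q(\mathbf x^+)\cap Q^\circ(\mathbf v)$. Each corner produces at most $K(1+s(\mathbf v))^p\eta^{-p}$ pairs. ■

We now show that a thin bracket costs no more than a single peer group. Treating a class piece by piece in this way is in the spirit of Talagrand (1994).

**LEMMA 4.2.** *If $c\ge1$ and $A$ is a Borel set with $\eta=P(\mathbf X\notin A)\le1/(2c^2)$, then*
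$$P\Big(\sup_{\mathbf x:A\subseteq Q(\mathbf x)}\sup_yN(\mathbf x)^{1/2}|F_{n,\mathbf x}(y)-F_{\mathbf x}(y)|>c\Big)\le K\exp\big(-2c^2-4c^4/(9n)\big).$$

**Proof.** The supremum is at most $n^{1/2}$, so we may assume that $\theta=cn^{-1/2}\le1$. If $\eta=0$, the claim is (4.1). Otherwise, let $R$ be the number of $\mathbf X_i$ outside $A$, and put $F_A(y)=P(Y\le y\mid\mathbf X\in A)$ and
$$h_i=I\{\mathbf X_i\in Q(\mathbf x)\setminus A\}\big(I\{Y_i\le y\}-F_{\mathbf x}(y)\big).$$
Then $|Eh_1|\le\eta$ and $Eh_1=(1-\eta)(F_{\mathbf x}(y)-F_A(y))$. Hence
$$\begin{aligned}N(\mathbf x)\big(F_{n,\mathbf x}(y)-F_{\mathbf x}(y)\big)={}&\sum_{\mathbf X_i\in A}\big(I\{Y_i\le y\}-F_A(y)\big)\\&+\sum_{\mathbf X_i\notin A}\Big(h_i-\frac{Eh_1}\eta\Big)+\frac{(R-\eta n)Eh_1}{\eta(1-\eta)}.\end{aligned}$$

Let $S_A$ be the supremum over $y$ of the absolute value of the first sum. Let $\Delta$ be $R$ times the Kolmogorov distance between the empirical and true distributions of the observations with $\mathbf X_i\notin A$. The other two terms are bounded by $2\Delta$ and $2|R-\eta n|$. Also, $N(\mathbf x)^{1/2}\ge n^{1/2}(1-R/n)$. So the event in the lemma implies that $S_A>n^{1/2}(c-\xi)$, where
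$$\xi=cR/n+2n^{-1/2}\big(\Delta+|R-\eta n|\big).$$

Condition on which $\mathbf X_i$ lie in $A$ and on the observations outside $A$. Since $n-R\le n$, (4.1) bounds the conditional probability by $2\exp(-\psi((c-\xi)_+))$, where $\psi(v)=2v^2+4v^4/(9n)$. On $[0,c]$ we have $\psi'\le6c$, so this bound is at most $2e^{-\psi(c)}e^{6c\xi}$.

By (4.2), $E(e^{s\Delta}\mid R)\le Ke^{s^2R/2}$. Therefore
$$Ee^{6c\xi}\le KE\exp\big(78\theta^2R+12\theta|R-\eta n|\big).$$
For $|s|\le90\theta$, the binomial variable $R$ satisfies $Ee^{s(R-\eta n)}\le\exp(K\eta n\theta^2)$. Because $\eta n\theta^2=\eta c^2\le1/2$, we get $Ee^{6c\xi}\le K$. ■

**Proof of Theorem 1.1.** If $c^2<d+1$, then $\Lambda_n(k,c)\ge1/K$ and there is nothing to prove. So let $c^2\ge d+1$.

Write each coordinate of $(Y,\mathbf X)$ as its quantile function applied to a uniform variable. Passing to these uniform variables cannot decrease $D_n(k)$. We may therefore assume that the marginals are uniform and, by continuity, that $\mathbf x\in(0,1)^p$. Let $\mu$ be the distribution of $\mathbf X$, and let $\kappa=k\vee c^4$.

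For $\delta=2^{-j}$, $j\ge0$, cover the $\mathbf x$ with $\delta/2<F^*(\mathbf x)\le\delta$ by the pairs of Lemma 4.1 with $\eta=1/(4c^2)$. At most $K\delta^{-d}c^{2p}$ pairs are used. Each satisfies $\delta/2<\mu(B)\le2\delta$ and $P(\mathbf X\notin A\mid\mathbf X\in B)\le1/(2c^2)$.

Fix a pair, and let $M$ be the number of $\mathbf X_i$ in $B$. An exceedance within this pair requires $M\ge k$ and $M>c^2\ge d+1$. Conditioning on $\mathbf X\in B$ does not change $F_{\mathbf x}$ when $Q(\mathbf x)\subseteq B$. So Lemma 4.2, applied given $M$, bounds the probability of an exceedance by
$$Ke^{-2c^2}E\big[I\{M\ge k\vee(d+1)\}e^{-4c^4/(9M)}\big].$$
The variable under the expectation is at most $1$. It is also at most $K\kappa^{-d-1}M(M-1)\cdots(M-d)$, whose mean is at most $K(n\delta/\kappa)^{d+1}$. Summing over the pairs and over $j$, we obtain
$$P(D_n(k)>c)\le Kc^{2p}e^{-2c^2}\sum_{j\ge0}2^{jd}\min\big(1,(2^{-j}n/\kappa)^{d+1}\big).$$
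The series is at most $K(n/\kappa)^d$ if $d\ge1$, and at most $K\log(1+n/\kappa)$ if $d=0$. ■

For the lower bound we need two lemmas. In both, $\Gamma\ge1$ is fixed, $c$ is larger than a constant depending on $\Gamma$, and all constants may depend on $\Gamma$. The first is a Cramér-type estimate.

**LEMMA 4.3.** *Let $\Sigma$ be a finite sum of independent centered variables $\zeta_i$ with $\sum E\zeta_i^2=1$, $|\zeta_i|\le\Gamma c^{-2}$, and $|\sum E\zeta_i^3|\le\Gamma c^{-3}$. If $c/\Gamma\le z\le\Gamma c$, then $P(\Sigma>z)\asymp c^{-1}e^{-z^2/2}$.*

**Proof.** Let $\phi(s)=\log Ee^{s\Sigma}$. We have $|\phi^{(4)}|\le Kc^{-4}$ on $[0,z]$, so
$$\phi(z)=z^2/2+O(1),\qquad\phi'(z)=z+O(c^{-1}),\qquad\phi''(z)=1+O(c^{-2}).$$
Let $\tilde E$ be expectation under the law tilted by $e^{z\Sigma}$. Then
$$P(\Sigma>z)=e^{\phi(z)-z^2}\,\tilde E\big[e^{-z(\Sigma-z)}I\{\Sigma>z\}\big].$$
By the Berry–Esseen theorem, the tilted distribution function of $\Sigma$ is within $O(c^{-2})$ of the normal one with mean $\phi'(z)$ and variance $\phi''(z)$. The integrand has total variation $2$, and its expectation under that normal law is of order $1/c$. ■

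Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. For an interval $J$ of positive integers, put $S(J,y)=\sum_{i\in J}(I\{U_i\le y\}-y)$. Let $\mathcal Y$ be the set of multiples of $c^{-2}$ within $1/c$ of $1/2$, so that $|\mathcal Y|\asymp c$.

**LEMMA 4.4.** *Let $\ell\ge c^4$, and let $\mathcal H$ be a finite set of pairs $(J,y)$ with $\ell/\Gamma\le|J|\le\Gamma\ell$ and $y\in\mathcal Y$. Assume that distinct left end points differ by at least $\ell/c^2$, and likewise for right end points. If $c^2/\Gamma\le u\le\Gamma c^2$, then*
$$P\big(S(J,y)>(u|J|/2)^{1/2}\text{ for some }(J,y)\in\mathcal H\big)\ge K^{-1}\min\big(1,|\mathcal H|c^{-1}e^{-u}\big).$$

**Proof.** Let $V$ be $S(J,y)$ divided by its standard deviation. Since $y(1-y)=1/4-O(c^{-2})$, the event for $(J,y)$ is $\{V>z\}$, where $z\ge(2u)^{1/2}$ and $z^2/2=u+O(1)$. All third moments of the centered indicators, including mixed ones, are Lipschitz in the levels and vanish when the levels equal $1/2$. They are therefore $O(1/c)$. By Lemma 4.3, each event has probability of order $q=c^{-1}e^{-u}$.

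Take a second pair $(J',y')$, with standardized sum $V'$, and let $\rho\ge0$ be the correlation of $V$ and $V'$. Lemma 4.3 also applies to $(V+V')/(2+2\rho)^{1/2}$. So both events occur with probability at most
$$Kc^{-1}e^{-2u/(1+\rho)}\le Kq\,e^{-u(1-\rho)/2}.$$
If $y\le y'$, then
$$\rho^2=\frac{|J\cap J'|^2}{|J||J'|}\cdot\frac{y(1-y')}{y'(1-y)}\le\exp\Big(-\frac{|J\triangle J'|}{\Gamma\ell}-|y-y'|\Big).$$
Thus $u(1-\rho)\ge K^{-1}c^2(|J\triangle J'|/\ell+|y-y'|)$.

When $J$ and $J'$ overlap, $|J\triangle J'|$ is the sum of the distances between corresponding end points. Summing three geometric series, we see that the pairs overlapping a given $(J,y)$ contribute at most $Kq$ in total. Disjoint intervals give independent events. Hence the number $W$ of events that occur satisfies $EW^2\le(EW)^2+K\,EW$. By the Cauchy–Schwarz inequality, $P(W>0)\ge EW/(K+EW)$. ■

**Proof of Theorem 1.2.** We use a truncated second moment argument on the cubes of Example 3.2. Throughout, $c$ is larger than a constant depending on $p$.

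*The distribution.* Fix $\beta$, depending only on $d$, with
$$\frac{d-1}{d^2}<\beta<\frac1{d+1}.\tag{4.4}$$
Put $\tau=2\beta c^2$, $L=\lceil8/\beta\rceil$, $\ell=\lceil k\vee c^4\rceil$, and $w=\lceil\ell/c^2\rceil$. Let $b$ be the largest integer such that
$$(3+4dL)b^d\ell\le n\quad\text{and}\quad b^{d^2}\le e^{2c^2}.\tag{4.5}$$
If $K_2$ is large, then $b\ge1$. Let $T=2Lb^{d-1}\ell$, $\pi_0=3\ell/n$, and $\pi_1=2T/n$. By (4.5) the total mass of the cubes and strings is at most one.

By Chernoff's bound, every cube has between $2\ell$ and $4\ell$ firms and every string has at least $T$ firms, except with probability $Kb^de^{-\ell/K}\le e^{-c^2}$. We condition on inputs with this property. The outputs remain independent and uniform.

*The events.* Fix a cube $\mathbf i$, and let $S_0(J,y)$ be the sums formed from its outputs. If $p$ is even, let $J$ be the whole cube. If $p$ is odd, let $J$ range over the initial segments whose length is a multiple of $w$ in $[\ell,2\ell]$. Define
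$$\xi_0=\max_{J,\ y\in\mathcal Y}2\big(S_0(J,y)_+\big)^2/|J|,$$
and let $(J_0,y_0)$ be a maximizer, chosen by a fixed rule. Put
$$\bar\xi_0=(\xi_0\vee\tau)\wedge2c^2,\qquad\theta=\big(\bar\xi_0/(8|J_0|)\big)^{1/2}.$$
Let $S_r(J,y)$ be the sums formed from the string $(r,i_r)$, and define
$$\xi_r=\max_J\,8\theta\big(S_r(J,y_0)-\theta|J|\big),\qquad1\le r\le d.$$
Here $J$ ranges over the nonempty integer intervals $(j,j']\subseteq(0,T]$ of length at most $L\ell$ with $j$ and $j'$ multiples of $w$. Let $J_r$ be a maximizer. Finally, put $\Xi=\bar\xi_0+\xi_1+\dots+\xi_d$ and
$$E_{\mathbf i}=\Big\{\min_{0\le r\le d}\xi_r>\tau,\ \Xi>2c^2\Big\}.$$

By Example 3.2, $J_0\cup\dots\cup J_d$ is a peer group, and its size is $N\ge\ell\ge k$. On $E_{\mathbf i}$ we have $S_0(J_0,y_0)\ge2\theta|J_0|$, and therefore
$$\sum_{r=0}^dS_r(J_r,y_0)\ge\theta N+\frac{\Xi}{8\theta}\ge\Big(\frac{N\Xi}2\Big)^{1/2}>cN^{1/2}.$$
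Thus $E_{\mathbf i}$ implies that $D_n(k)>c$.

*The first moment.* Let $\tau\le u\le2c^2$. The maximum defining $\xi_0$ has of order $c^{1+2(p-2d)}$ terms, so Lemma 4.4 gives
$$P(\xi_0>u)\ge K^{-1}c^{2(p-2d)}e^{-u}.\tag{4.6}$$

Now condition on the outputs of the cube. Then $\xi_1,\dots,\xi_d$ are independent. Put $m=u/(8\theta^2)$, which lies in $[\beta\ell,4\ell/\beta]$. At least $b^{d-1}c^3/K$ of the admissible intervals satisfy $\big||J|-m\big|\le m/c$. For each of them,
$$\theta|J|+\frac u{8\theta}=\theta(|J|+m)\le\big(4\theta^2m|J|(1+c^{-2})\big)^{1/2}\le\big((u+2)|J|/2\big)^{1/2}.$$
By (4.4) and (4.5), $b^{d-1}c^2e^{-\tau}\le1$. So Lemma 4.4, with $u+2$ in place of $u$, gives
$$P(\xi_r>u\mid\text{cube})\ge K^{-1}b^{d-1}c^2e^{-u}.\tag{4.7}$$

If $P(\xi>u)\ge ae^{-u}$ on $[\tau,2c^2]$, then $Eg(\xi)\ge a\int_\tau^{2c^2}g(u)e^{-u}du$ for every nonnegative nondecreasing $g$. The indicator of $E_{\mathbf i}$ is nondecreasing in each $\xi_r$. Using (4.7) for $r=1,\dots,d$ and then (4.6), we get
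$$P(E_{\mathbf i})\ge K^{-1}c^{2(p-d)}b^{d(d-1)}\int_{(\tau,2c^2)^{d+1}}I\Big\{\sum u_r>2c^2\Big\}e^{-\sum u_r}\,du_0\cdots du_d.$$
Because $(d+1)\beta<1$, the part of the domain on which $2c^2<\sum u_r<2c^2+1$ has volume at least $c^{2d}/K$. So the number $W$ of events $E_{\mathbf i}$ that occur satisfies
$$EW\ge K^{-1}b^{d^2}c^{2p}e^{-2c^2}\ge K^{-1}\min\big(\Lambda_n(k,c),c^{2p}\big)\ge\lambda/K.$$
The middle step holds because $b+1$ violates one of the inequalities in (4.5).

*The second moment.* Hoeffding's inequality gives $P(S(J,y)>(\tau|J|/2)^{1/2})\le e^{-\tau}$ and $E\exp(8\theta(S(J,y)-\theta|J|))\le1$ for fixed $\theta$. Summing over the terms in each maximum, we obtain
$$P(\xi_0>\tau)\le Kc^3e^{-\tau},\qquad P(\xi_r>\tau\mid\text{cube})\le Kb^{d-1}c^4e^{-\tau}.$$

Let $\mathbf i'$ differ from $\mathbf i$ in exactly $h$ coordinates. If $h=d$, then $E_{\mathbf i}$ and $E_{\mathbf i'}$ are independent. If $1\le h<d$, then $E_{\mathbf i'}$ requires the variables of cube $\mathbf i'$ and of its $h$ unshared strings to exceed $\tau$, and this requirement is independent of $E_{\mathbf i}$. There are at most $Kb^h$ such $\mathbf i'$. Together they contribute to $\sum_{\mathbf i'}P(E_{\mathbf i}\cap E_{\mathbf i'})$ at most $P(E_{\mathbf i})$ times
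$$Kc^{3+4h}b^{dh}e^{-(h+1)\tau}\le Kc^{3+4h}\exp\big(2c^2(h/d-(h+1)\beta)\big).$$
This is bounded, since $h/(d(h+1))\le(d-1)/d^2<\beta$. Hence $EW^2\le(EW)^2+K\,EW$, and $P(W>0)\ge\lambda/(K+\lambda)$.

*Conclusion.* Removing the conditioning on the inputs costs a factor $1-e^{-c^2}$. As $\lambda\le c$, this is absorbed by increasing $K$.

To obtain a density, add $\sigma$ times an independent standard normal vector to $\mathbf X$. Every peer group of the original sample is cut out with strict inequalities by a slightly larger $\mathbf x$. It therefore remains a peer group for all small $\sigma$, and $F_{\mathbf x}(y)=y$ is unchanged. By Fatou's lemma, the bound persists for small $\sigma$ after one more increase of $K$. ■

## 5. PROOFS OF THEOREMS 2.1–2.3

For distribution functions $G$ and $H$ and $\epsilon>0$, we have $\sup|G-H|\le\epsilon$ if and only if
$$G^{-1}(t-\epsilon)\le H^{-1}(t)\le G^{-1}(t+\epsilon)\quad\text{for all }0<t<1.\tag{5.1}$$
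To see that the bound implies (5.1), evaluate $G$ at $H^{-1}(t)$, and evaluate $H$ at $G^{-1}(t+\epsilon)$ when this is finite. Conversely, (5.1) fails for $G(y)+\epsilon<t<H(y)$ and for $H(y)<t<G(y)-\epsilon$. So (1.1) holds on $C_n(k)\times(0,1)$ exactly when $D_n(k)\le c$.

**Proof of Theorem 2.1.** Let $2c^2=d\log u_n+p\log\log u_n+a$, with $a$ fixed. Then $c^2/\log u_n\to d/2$, and $k\vee c^4$ is of the same order as $k\vee\log^2n$. For all large $n$, therefore, the conditions of Theorem 1.2 hold and
$$e^{-a}/K\le\Lambda_n(k,c)\le Ke^{-a},$$
where $K$ does not depend on $a$. Let $K_3$ be large. If $a=\log(1/\alpha)+K_3$, Theorem 1.1 bounds the failure probability by $\alpha$. If $a=\log((1-\alpha)/\alpha)-K_3$, Theorem 1.2 gives an $F$ for which it exceeds $\alpha$. ■

**Proof of Theorem 2.2.** Let $k_j=\lceil n2^{-j-1}\rceil$, and let $c_j$ be the value of $c(\mathbf x)$ at $N(\mathbf x)=n2^{-j}$. A failure at some $\mathbf x$ with $2^{-j-1}<N(\mathbf x)/n\le2^{-j}$ implies that $D_n(k_j)>c_j$. By Theorem 1.1, this has probability at most $K(p,\gamma)a^pe^{-a}(j+1)^{p-\gamma}$. These bounds are summable if $\gamma>p+1$.

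If $\gamma<p$, let $k=\lceil n^{1/2}\rceil$, and let $c$ be the value of $c(\mathbf x)$ at $N(\mathbf x)=k$. The band fails whenever $D_n(k)>c$. Since $\Lambda_n(k,c)$ is of order $(\log n)^{p-\gamma}$, Theorem 1.2 completes the proof. ■

**Proof of Theorem 2.3.** Replacing $X$ by $F^*(X)$, we may assume that $X$ is uniform on $(0,1)$. The function
$$\chi_i(x)=I\{X_i\le x,\ Y_i\le F_x^{-1}(t)\}$$
is nondecreasing in $x$, vanishes for $x<X_i$, and has mean $tx$. The lower bound holds at $x$ if and only if $\sum\chi_i(x)\ge l(N(x))$. The upper bound holds at $x$ if and only if $\sum\chi_i(x)<r(N(x))$.

When $Y$ is a continuous, strictly increasing function of $X$, we have $\chi_i(x)=I\{X_i\le tx\}$, and the two coverage probabilities are $1-\alpha_1$ and $1-\alpha_2$. In general, we replace $\chi_i(x)$ by $I\{X_i\le tx\}$ for one $i$ at a time, a comparison in the spirit of Tchen (1980). It suffices to show that, given the other firms, a replacement increases neither probability. Let $B(x)$ and $M(x)$ be the sum of the $\chi_j(x)$ and the number of peers among the other firms.

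For the upper bound, the requirement at $x$ is:

1. $B+1<r(M+1)$, if $\chi_i(x)=1$;
2. $B<r(M)$, if $x<X_i$;
3. $B<r(M+1)$, otherwise.

Each inequality implies the next, so coverage is impossible unless the third holds everywhere. Suppose it does. Let $u$ be the supremum of the set where the first fails, or $0$ if that set is empty. Let $v$ be the infimum of the set where the second fails, or $1$ if that set is empty. Coverage then means that $X_i\le v$ and that $\chi_i$ vanishes wherever the first inequality fails. These events have probabilities $v$ and $1-tu$. Their intersection has probability at least $(v-tu)_+$, with equality after the replacement.

For the lower bound, the requirement at $x$ is:

1. $B\ge l(M+1)$, if $x\ge X_i$ and $\chi_i(x)=0$;
2. $B\ge l(M)$, if $x<X_i$;
3. $B+1\ge l(M+1)$, if $\chi_i(x)=1$.

Again each inequality implies the next, and we may assume that the third holds everywhere. Let $G_1\supseteq G_2$ be the sets where the first two fail. Coverage means that $\chi_i=1$ on $H=G_2\cup(G_1\cap[X_i,1])$. After the replacement this is impossible when $X_i\in G_1$.

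The complement of $G_1$ consists of finitely many intervals, and $H$ is constant while $X_i$ stays in one of them, say with end points $u<v$. If $H$ is empty, this interval contributes $v-u$ to the probability, both before and after the replacement. Otherwise $s=\inf H\le v$. The event that $\chi_i=1$ on $H$ has probability $ts$ and implies that $X_i\le s$. So the interval contributes at least $(ts-u)_+$, with equality after the replacement. This proves both one-sided inequalities.

The two-sided coverage is at least $1-\alpha_1-\alpha_2$ by Bonferroni's inequality. In the extremal model the ratios $U_{(j)}/U_{(j+1)}$, $1\le j\le n$, are independent. One coverage event is decreasing in these ratios and the other is increasing. By the inequality of Harris (1960), their intersection has probability at most $(1-\alpha_1)(1-\alpha_2)$. ■
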